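# How Long Must a Sequence Be to Be Approximated by a Simple Process?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of length $N$ is generated by a process on $n$ states whose transitions must lie in given polyhedra, and some admissible Markov chain has all expected hitting times at most $B$. Rosenberg, Solan and Vieille showed that, for large $N$, most such sequences are approximated by an admissible hidden piecewise Markov chain. We determine how large $N$ must be, up to one factor $\log n$. The error is the mean $\ell_1$ error on the state frequencies plus the mean error on the one-step transitions. For a small fixed error, large $n$, and $B$ at least a constant times $n$, the worst case is as follows: (i) a length of order $B\log n$ is necessary, even if every admissible process is allowed as an approximation; (ii) a length of order $B\log^2 n$ is sufficient for a homogeneous hidden Markov chain with at most $\log_2 n$ hidden states; (iii) Markov chains with $K\le cn$ pieces and no hidden states require a length of order at least $B\max\{n/K^2,\sqrt{n/K}\}$, and for $K=1$ the order $Bn$ is exact.

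## 1 Introduction

An adversary moves a token over a set $S$ of $n$ states. When the token is at $s$, he draws its next position from a law of his choice in a polyhedron $V_s$. The resulting process is called a $V$-process. A statistician records the positions $x=(x_0,\dots,x_N)$. She would like to replace the adversary by a simple $V$-process that, over the same number of stages, has nearly the state frequencies and the one-step transitions of $x$.

Rosenberg, Solan and Vieille (2004), henceforth RSV, met this problem in stochastic games with imperfect monitoring. They assume that $V$ contains an irreducible transition function $b$, whose maximal expected hitting time they denote by $B$. They prove that for large $N$ most realizations of any $V$-process are approximated by a hidden Markov chain with $n$ homogeneous pieces and $n+1$ hidden states. The set $S$ is fixed in their analysis, and the conditions on the parameters in their proof force $N>(n-1)^n$.

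On the other hand, the frequencies of $b$ itself stabilize after a number of stages of order $B$, whatever $n$ is. This raises two questions. Is a length of order $B$ always enough? Do the hidden states make a difference? The natural attempt is to mix the observed transitions with a small amount of $b$. The next example indicates, informally, why this may fail.

**Example 1.1** *The states form a ladder with $n/2$ rungs. At each state one may either cross the rung or advance, upward on the left side and downward on the right side. The chain $b$ that always advances goes around the ladder, so $B<n$. Let $x$ climb the ladder once, crossing each rung many times. A homogeneous Markov chain with nearly the transitions of $x$ forgets its direction at every rung. It therefore moves diffusively, and needs of order $n^2$ advances for a round trip. One hidden bit, which records the direction, removes the difficulty.*

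We prove the following bounds on the required length, in the worst case over $V$ and over the adversary. They hold up to constants, for a small fixed error, large $n$, and $B$ at least a constant times $n$.

| Approximating process | Necessary | Sufficient |
|---|---|---|
| Homogeneous Markov chain | $Bn$ | $Bn$ |
| Markov chain with $K\le cn$ pieces | $B\max\{n/K^2,\sqrt{n/K}\}$ | $Bn$ |
| Homogeneous hidden chain, $\log_2 n$ hidden states | $B\log n$ | $B\log^2 n$ |
| Arbitrary $V$-process | $B\log n$ | $B\log^2 n$ |

Thus the dependence on $n$ can be reduced to a squared logarithm, but it cannot be removed. Moreover, a chain without hidden states needs at least of order $n/\log^4 n$ pieces to match the hidden chain. We do not close the gap between $\log n$ and $\log^2 n$.

Our criterion differs from that of RSV. They bound the relative error at each state whose frequency exceeds a small negative power of $N$. When $n$ is large there may be no such state, so we use the $\ell_1$ distance between frequencies. We also average the error on transitions over the stages, whereas they count exceptional stages. Our upper bound is therefore a quantitative counterpart of their theorem rather than a literal strengthening. Our lower bounds use the frequencies alone.

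After RSV, the closest work is that of Mannor and Tsitsiklis (2005); see also Tracol (2009). For a fixed weakly communicating Markov decision process, they show that the empirical frequencies under any policy approach the polytope of stationary frequencies, and that every point of this polytope is attained in the limit. Proposition 2.7 below bounds a distance of this kind in terms of $B$ and $\log n$ only, and Remark 3.4 shows that a logarithm is needed. We know of no earlier bounds of this form.

Several tools come from elsewhere. The ladder is that of Diaconis, Holmes and Neal (2000), and hidden states are used to accelerate chains by Chen, Lovász and Pak (1999). Adding transitions to a nonreversible chain may slow it down; see Doyle and Steiner (2011), who credit this remark to Lyons and Peres. Our repeated halving of $S$ is modelled on the travelling salesman algorithm of Frieze, Galbiati and Maffioli (1982). Bukh and Dubroff (2026) study the related problem of covering a graph quickly with rare interventions. The proof of Proposition 2.7 uses the perturbed leader of Kalai and Vempala (2005), with Gaussian smoothing as in Abernethy et al. (2014). It bounds the movement of the leader as Sellke (2020) does for the Steiner point.

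Section 2 contains the upper bounds and Section 3 the two lower bounds.

## 2 The Upper Bounds

### 2.1 Presentation

We write $\log$ for $\log_2$, and $\Delta(S)$ for the set of probability distributions over $S$. For $v\in\Delta(S)$ and $h\in\mathbf R^S$, set $vh=\sum_u v(u)h(u)$. For a process $(\mathbf z_t)$, let $T_C=\inf\{t\ge0:\mathbf z_t\in C\}$ and $T_C^+=\inf\{t\ge1:\mathbf z_t\in C\}$.

Each $V_s\subseteq\Delta(S)$ is the convex hull of a nonempty finite set. A transition function $p$ is *admissible* if $p(s,\cdot)\in V_s$ for every $s$. A process $\mathbf z$ is a *$V$-process* if the conditional law $\mathbf q_t$ of $\mathbf z_{t+1}$ given $\mathbf z_0,\dots,\mathbf z_t$ always lies in $V_{\mathbf z_t}$. Initial laws are unrestricted.

**Definition 2.1** *The pair $(S,V)$ is an* $(n,B)$-problem *if $2\le|S|\le n$ and there is an admissible irreducible $b$ with $\mathbf E_{s,b}[T_u]\le B$ for all $s,u\in S$.*

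We denote by $\pi$ the invariant law of $b$. Since $1/\pi(s)=\mathbf E_{s,b}[T_s^+]\le B+1$ for every $s$, one has $|S|\le B+1\le 2B$.

We consider three classes of $V$-processes.

- $\mathcal M_K$ consists of the Markov chains with $K$ pieces. There are stages $0=t_0\le\dots\le t_K=N$ and admissible $p_1,\dots,p_K$ such that $p_k$ governs the transitions at stages $t_{k-1}\le t<t_k$.
- $\mathcal H$ consists of the $S$-coordinates of homogeneous Markov chains on $S\times I$, with $|I|\le\log|S|$, whose transition out of each $(s,i)$ has its $S$-marginal in $V_s$.
- $\mathcal A$ consists of all $V$-processes.

For $x=(x_0,\dots,x_N)$, let $\nu^x(s)=|\{t<N:x_t=s\}|/N$. Let $q^x(s,\cdot)\in\Delta(S)$ be the empirical transition out of $s$, chosen arbitrarily if $\nu^x(s)=0$.

**Definition 2.2** *The* error *of a process $\mathbf z$ with respect to a fixed sequence $x$ is*

$$
e(\mathbf z,x)=\mathbf E\|\nu^{\mathbf z}-\nu^x\|_1+\frac1N\sum_{t<N}\mathbf E\|\mathbf q_t-q^x(\mathbf z_t,\cdot)\|_\infty. \tag{1}
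$$

*For a class $\mathcal C$, set $e_{\mathcal C}(x)=\inf_{\mathbf z\in\mathcal C}e(\mathbf z,x)$.*

**Theorem 2.3** *For every $(n,B)$-problem, every $N\ge1$ and every $V$-process $\mathbf x$,*

$$
\mathbf E[e_{\mathcal H}(\mathbf x)]\le50\left(\frac{B\log^2n}{N}\right)^{1/3}
\quad\text{and}\quad
\mathbf E[e_{\mathcal M_1}(\mathbf x)]\le50\left(\frac{Bn}{N}\right)^{1/3}.
$$

### 2.2 On Markov chains

Here $p$ is an irreducible transition function on a finite set, with invariant law $\mu$.

#### 2.2.1 Convergence to the invariant measure

The first lemma is a variant of an estimate in RSV.

**Lemma 2.4** *If $\mathbf E_u[T_s]\le\gamma$ for every $u$, then the stationary chain satisfies $\mathbf E|\nu^{\mathbf z}(s)-\mu(s)|\le\mu(s)\sqrt{2\gamma/N}$.*

**Proof.** The function $H(u)=\mathbf E_u[T_s]$ satisfies $pH-H=1_s/\mu(s)-1$. Hence, for every $k$,

$$
\sum_{d<k}\big(p^d(s,s)-\mu(s)\big)=\mu(s)\mathbf E_s[H(\mathbf z_k)]\le\mu(s)\gamma .
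$$

The indicators of $s$ at two stages $d$ apart have covariance $\mu(s)(p^d(s,s)-\mu(s))$. Summing these covariances gives $\operatorname{Var}\nu^{\mathbf z}(s)\le2\gamma\mu(s)^2/N$. ∎

#### 2.2.2 Expected hitting times

A *flow* is a nonnegative function $y$ on pairs of states. We write $y(s)=\sum_uy(s,u)$. A flow is a *circulation* if also $y(s)=\sum_uy(u,s)$ for every $s$. The *energy* of $h$ for a circulation $y$ is

$$
\mathcal E_y(h)=\frac12\sum_{s,u}y(s,u)\big(h(s)-h(u)\big)^2=\sum_{s,u}y(s,u)h(s)\big(h(s)-h(u)\big). \tag{2}
$$

The flow of $p$ *watched on* a nonempty set $C$ is $y(s,u)=\mu(s)\mathbf P_s(\mathbf z_{T_C^+}=u)$, for $s,u\in C$. It is a circulation on $C$, which we do not normalize.

For $s\ne u$, let $\kappa(s,u)=\mathbf E_s[T_u]+\mathbf E_u[T_s]$. We use three identities that hold without reversibility (Aldous and Fill, 2002, Chapter 2). The first two are

$$
\mu(s)\mathbf P_s(T_u<T_s^+)=\frac1{\kappa(s,u)}
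\quad\text{and}\quad
\sum_{s\in C}\mu(s)\mathbf E_s[T_C^+]=1. \tag{3}
$$

The third says that a round trip from $s$ to $u$ and back contains on average $\kappa(s,u)\mu(a)p(a,a')$ transitions from $a$ to $a'$.

**Lemma 2.5** *Let $y$ be the flow of $p$ watched on $C$, and let $s\neq u$ belong to $C$. If $(h(s)-h(u))^2\le R\,\mathcal E_y(h)$ for every $h$, then $\kappa(s,u)\le R$.*

**Proof.** The function $h(a)=\mathbf P_a(T_s<T_u)$ is harmonic for the watched chain outside $\{s,u\}$. By (2) and (3), $\mathcal E_y(h)=\mu(s)\mathbf P_s(T_u<T_s^+)=1/\kappa(s,u)$. ∎

#### 2.2.3 A structure theorem

The energy of $b$ ignores the direction in which $b$ moves, and a factor $n$ may be lost as a result. Most of this loss is recovered by watching $b$ on a decreasing sequence of sets.

**Theorem 2.6** *In every $(n,B)$-problem there are sets $S=S_0\supset\dots\supset S_L=\{o\}$, with $1\le L\le\log|S|$, such that the following holds. Let $\mathcal E_j$ be the energy for the flow of $b$ watched on $S_j$, and let $\mathcal E=\sum_{j<L}\mathcal E_j$. Then, for all $h\in\mathbf R^S$ and $s,u\in S$:*

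**P1** *$(h(s)-h(o))^2\le4BL\,\mathcal E(h)$.*

**P2** *If $bh\le h+1$, then $\max h-\min h\le B$ and $\mathcal E(h)\le BL$.*

**P3** *$(h(s)-h(u))^2\le2Bn\,\mathcal E_0(h)$.*

**Proof.** Suppose that $S_j$ has been defined and has at least two elements. Let $y$ be the flow of $b$ watched on $S_j$. Give each pair $\{s,u\}$ of distinct states of $S_j$ the weight $(y(s,u)+y(u,s))/2$. By (3), the total weight at $s$ is

$$
\pi(s)\mathbf P_s(T_{S_j\setminus\{s\}}<T_s^+)\ge\frac1{2B}.
$$

Split $S_j$ into two parts so as to maximize the weight between them. Every state sends at least half of its weight to the other part, since otherwise it could be moved. In particular, both parts are nonempty. Let $S_{j+1}$ be a part of size at most $|S_j|/2$.

For $s\in S_j\setminus S_{j+1}$ we get $\mathcal E_j(h)\ge\frac1{4B}\min_{u\in S_{j+1}}(h(s)-h(u))^2$. Therefore

$$
\max_{S_j}|h-h(o)|\le\max_{S_{j+1}}|h-h(o)|+\sqrt{4B\mathcal E_j(h)}.
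$$

Summation over $j$ and the Cauchy–Schwarz inequality give **P1**.

If $bh\le h+1$, then $h(\mathbf z_t)-t$ is a supermartingale under $b$. Optional stopping gives $h(u)-h(s)\le B$. For $s\in S_j$, it also gives

$$
d(s):=\mathbf E_s\big[h(\mathbf z_{T_{S_j}^+})\big]-h(s)\le\mathbf E_s[T_{S_j}^+].
$$

Since $\sum_{s\in S_j}\pi(s)d(s)=0$, (2) and (3) yield

$$
\mathcal E_j(h)=\sum_{s\in S_j}\pi(s)\big(\max h-h(s)\big)d(s)\le B.
$$

This proves **P2**.

For **P3**, order the states by increasing value of $h$, and let $d_1,d_2,\dots$ be the successive increments. By the round trip identity, the weight between the first $k$ states and the others is at least $1/(2B)$. A squared sum of increments is at least the sum of their squares. Hence $\mathcal E_0(h)\ge\sum_kd_k^2/(2B)\ge(\sum_kd_k)^2/(2Bn)$. ∎

### 2.3 Typical sequences

Let $\mathcal P$ be the set of circulations $y$ of total mass one such that $y(s,\cdot)\in y(s)V_s$ for every $s$. It is convex, and it contains $y_b(s,u)=\pi(s)b(s,u)$.

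Given a $V$-process $\mathbf x$, let $\mathbf v_t$ be the conditional law of $\mathbf x_{t+1}$ given the past. Set

$$
\mathbf X=\frac1N\sum_{t<N}\delta_{\mathbf x_t}\otimes\mathbf v_t
\quad\text{and}\quad
\mathbf d=\min_{y\in\mathcal P}\|y-\mathbf X\|_1 .
$$

**Proposition 2.7** *In every $(n,B)$-problem, every $V$-process satisfies $\mathbf E[\mathbf d]\le12\sqrt{B\log^{3/2}n/N}$.*

**Proof.**

*Step 1: Duality.* Fix a realization. Consider the circulations

$$
y_0=\sum_{t<N}a_t\,\delta_{\mathbf x_t}\otimes\mathbf v_t+\sum_{s,v}c_{s,v}\,\delta_s\otimes v,
$$

where $0\le a_t\le1$, $c_{s,v}\ge0$, and $v$ runs over the extreme points of $V_s$. The zero flow is one of them. Let $\Gamma$ be the minimum of $\sum_t(1-a_t)+\sum_{s,v}c_{s,v}$ over all such choices.

An optimal $y_0$ satisfies $\|y_0-N\mathbf X\|_1\le\Gamma$. Normalizing it gives $\mathbf d\le2\Gamma/N$. This also holds if $y_0=0$, since then $\Gamma=N$.

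Set $g_t(h)=h(\mathbf x_t)-\mathbf v_th$ and $r_t(h)=\min\{1,g_t(h)\}$. With multipliers $h\in\mathbf R^S$ for the circulation constraints, the Lagrangian is

$$
\sum_t\big(1-a_t+a_tg_t(h)\big)+\sum_{s,v}c_{s,v}\big(1+h(s)-vh\big).
$$

It is unchanged when a constant is added to $h$. By linear programming duality,

$$
\Gamma=\max_{h\in\mathcal D}\sum_{t<N}r_t(h),\quad\text{where }\ 
\mathcal D=\{h:\ h(o)=0,\ vh\le h(s)+1\text{ for all }s\in S,\ v\in V_s\}. \tag{4}
$$

On $\mathcal D$ one has $|r_t|\le1$ and, by **P2**, $\|h\|_\infty\le B$.

*Step 2: The width of $\mathcal D$.* By **P1**, $\sqrt{\mathcal E}$ is a Euclidean norm on $\{h:h(o)=0\}$. Let $\langle\cdot,\cdot\rangle$ be its inner product. Let $\xi$ be a standard Gaussian vector of this space, independent of $\mathbf x$.

The functions $h^u(s)=\mathbf E_{o,b}[T_u]-\mathbf E_{s,b}[T_u]$ satisfy $bh^u-h^u=1-1_u/\pi(u)$. Thus $\mathcal E(h^u)\le BL$ by **P2**.

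For $h\in\mathcal D$, the numbers $m(u)=\pi(u)(1+h(u)-bh(u))$ are nonnegative and sum to one. The function $h-\sum_um(u)h^u$ is harmonic for $b$ and vanishes at $o$, so it is zero. Hence $\mathcal D$ lies in the convex hull of the $h^u$. The usual bound on the maximum of $n$ centered Gaussian variables gives

$$
\mathbf E_\xi\max_{h\in\mathcal D}\langle\xi,h\rangle\le\sqrt{2BL\ln n}. \tag{5}
$$

*Step 3: Removing the dependence on the future.* The maximizer in (4) depends on the whole sequence. We replace it by functions that depend only on the past and vary slowly. For $\theta>0$ and $-1\le t<N$, set

$$
\Psi_t(\xi)=\max_{h\in\mathcal D}\Big\{\theta\langle\xi,h\rangle+\sum_{i=0}^tr_i(h)\Big\}.
$$

This function is convex and Lipschitz in $\xi$. For almost every $\xi$ it has a unique maximizer $h_t(\xi)$, and $\nabla\Psi_t=\theta h_t$. Gaussian integration by parts gives

$$
\bar h_t:=\mathbf E_\xi[h_t(\xi)]=\theta^{-1}\mathbf E_\xi[\xi\,\Psi_t(\xi)].
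$$

Since $|\Psi_t-\Psi_{t-1}|\le1$, the inner product of $\bar h_t-\bar h_{t-1}$ with any unit vector is at most $1/\theta$. By **P1**,

$$
\|\bar h_t-\bar h_{t-1}\|_\infty\le2\sqrt{BL}/\theta. \tag{6}
$$

Next, $\Psi_t(\xi)-\Psi_{t-1}(\xi)\le r_t(h_t(\xi))\le g_t(h_t(\xi))$, and $g_t$ is linear. By (4) and (5),

$$
\Gamma\le\mathbf E_\xi[\Psi_{N-1}]\le\theta\sqrt{2BL\ln n}+\sum_{t<N}g_t(\bar h_t).
$$

The function $\bar h_t$ is determined by $\mathbf x_0,\dots,\mathbf x_t$. Therefore $\mathbf E[g_t(\bar h_t)]=\mathbf E[\bar h_t(\mathbf x_t)-\bar h_t(\mathbf x_{t+1})]$. Summing by parts and using (6), we obtain

$$
\mathbf E[\Gamma]\le\theta\sqrt{2BL\ln n}+2B+2N\sqrt{BL}/\theta .
$$

With $\theta=\sqrt N(\ln n)^{-1/4}$, this gives $\mathbf E[\mathbf d]\le4B/N+8\sqrt{B\log^{3/2}n/N}$. The claim follows if $N\ge B$. Otherwise it holds because $\mathbf d\le2$. ∎

### 2.4 Proof of Theorem 2.3

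Let $\eta=(B\log^2n/N)^{1/3}$. Since errors never exceed 3, we may assume $\eta<1$. Fix a realization $x$, and choose $y\in\mathcal P$ at distance $\mathbf d$ from $\mathbf X$.

**Step 1: The approximating process.**

For $0\le j<L$, define an injection $\iota_j$ of $S$ into $S\times\{0,\dots,L-1\}$ by

$$
\iota_j(s)=(s,0)\ \text{ if }s\in S_j,\qquad \iota_j(s)=(s,j)\ \text{ otherwise}.
$$

Let $Z=\bigcup_j\iota_j(S)$. Transporting flows by these maps, set

$$
\hat y=(1-\eta)\,\iota_0(y)+\frac\eta L\sum_{j<L}\iota_j(y_b).
$$

This is a circulation of mass one on $Z$. Let $p(z,z')=\hat y(z,z')/\hat y(z)$.

Every $\iota_j(S)$ is strongly connected and contains $(o,0)$, so $p$ is irreducible. Its invariant law is $\mu(z)=\hat y(z)$. By convexity, the $S$-marginal of $p((s,j),\cdot)$ lies in $V_s$. Let $\mathbf z$ be the $S$-coordinate of the stationary chain. Giving arbitrary admissible transitions to the pairs outside $Z$, we see that $\mathbf z\in\mathcal H$.

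**Step 2: Hitting times.**

From $(s,j)$ with $j\ge1$, the chain follows $b$ until it reaches $S_j$, at which stage it is back in $S\times\{0\}$. Hence its flow watched on $S\times\{0\}$ is $(1-\eta)y$, plus $\eta/L$ times the sum over $j<L$ of the flows of $b$ watched on $S_j$. The corresponding energy is at least $(\eta/L)\mathcal E$.

By **P1** and Lemma 2.5, $\kappa((s,0),(o,0))\le4BL^2/\eta$ for $s\neq o$. From any state, the set $S\times\{0\}$ is reached in expected time at most $B$. So each $(s,0)$ is reached from any state in expected time at most

$$
\gamma=9BL^2/\eta .
$$

**Step 3: Frequencies.**

We apply Lemma 2.4 to the states $(s,0)$. The other states have total $\mu$-mass at most $\eta$, so they contribute at most $2\eta$ to the expected $\ell_1$ deviation from $\mu$. The $S$-marginal of $\mu$ is $(1-\eta)y(\cdot)+\eta\pi$, which is within $2\eta+\mathbf d$ of $\nu^x$. The first term of (1) is therefore at most $\sqrt{2\gamma/N}+4\eta+\mathbf d$.

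**Step 4: Transitions.**

For $w\in\mathbf R^S$, set $|w|_s=\|w-(\sum_uw(u))q^x(s,\cdot)\|_\infty$. This is a seminorm, and $|w|_s\le2\|w\|_1$. Let $w_{s,j}$ be the $S$-marginal of $\hat y((s,j),\cdot)$. By stationarity and Jensen's inequality, the second term of (1) is at most

$$
\sum_{(s,j)\in Z}|w_{s,j}|_s\le2\eta+\sum_s|y(s,\cdot)|_s\le2\eta+2\mathbf d+\sum_s|\mathbf X(s,\cdot)|_s .
$$

Now $N|\mathbf X(s,\cdot)|_s$ is the supremum norm of the martingale sum $\sum_{t<N}1_{\mathbf x_t=s}(\mathbf v_t-\delta_{\mathbf x_{t+1}})$. The expected squared $\ell_2$ norm of this sum is at most $N\mathbf E[\nu^{\mathbf x}(s)]$. By Cauchy–Schwarz,

$$
\mathbf E\sum_s|\mathbf X(s,\cdot)|_s\le\sqrt{|S|/N}\le\sqrt{2B/N}.
$$

**Step 5: Conclusion.**

By Steps 3 and 4 and Proposition 2.7,

$$
\mathbf E[e_{\mathcal H}(\mathbf x)]\le\sqrt{2\gamma/N}+6\eta+3\mathbf E[\mathbf d]+\sqrt{2B/N}\le(\sqrt{18}+6+36+\sqrt2)\,\eta\le50\eta .
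$$

For $\mathcal M_1$, take $\eta=(Bn/N)^{1/3}$, again assumed below one. Use the stationary chain on $S$ with flow $(1-\eta)y+\eta y_b$. By **P3** and Lemma 2.5, its expected hitting times are at most $\gamma=2Bn/\eta$. Steps 3 and 4 apply to this chain. Since $\log^{3/2}n\le n$, the bound $50\eta$ follows as before. ∎

## 3 The Lower Bounds

### 3.1 Presentation

In the next three statements, $c$ and $C$ are positive absolute constants. The first theorem applies to every approximating $V$-process, whatever its memory or its number of pieces.

**Theorem 3.1** *Let $n\ge C$ and $B\ge n$. There are an $(n,B)$-problem, a length $N\ge cB\log n$ and a $V$-process $\mathbf x$ such that $\mathbf E[e_{\mathcal A}(\mathbf x)]\ge c$. The process $\mathbf x$ is a stationary reversible Markov chain, and each $V_s$ is a point or a segment.*

The second theorem measures the cost of doing without hidden states.

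**Theorem 3.2** *Let $K\ge1$, $n\ge CK$ and $B\ge Cn$. There are an $(n,B)$-problem, a length*

$$
N\ge cB\max\big\{n/K^2,\ \sqrt{n/K}\big\}
$$

*and a $V$-process $\mathbf x$ such that $e_{\mathcal M_K}(\mathbf x)\ge1.4$ with probability at least $0.9$.*

Let $N_{\mathcal C}(n,B,\varepsilon)$ be the least $N_0$ such that $\mathbf E[e_{\mathcal C}(\mathbf x)]\le\varepsilon$ for all $N\ge N_0$, all $(n,B)$-problems and all $V$-processes. Theorems 2.3, 3.1 and 3.2 give the following.

**Corollary 3.3** *For $0<\varepsilon<c$, $n\ge C$ and $B\ge Cn$,*

$$
cBn\le N_{\mathcal M_1}\le C\varepsilon^{-3}Bn
\quad\text{and}\quad
cB\log n\le N_{\mathcal A}\le N_{\mathcal H}\le C\varepsilon^{-3}B\log^2n .
$$

We do not know whether the dependence on $K$ in Theorem 3.2 is optimal.

### 3.2 Proof of Theorem 3.1

The adversary runs a chain on a circle whose frequencies fluctuate equally at each of $\log n$ scales. Using the realized fluctuation, we build a bounded function whose mean is nearly zero under every $V$-process, but not along the realization.

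**Step 0: The problem.**

Set $M=\lfloor n/4\rfloor$, $k=2M$, $\tau=\lfloor B/n\rfloor$, $D=M\tau$, $\Lambda=\lceil\ln M\rceil$ and $N=D\Lambda$. Then $N\ge cB\log n$.

For $s\in\mathbf Z_k$ let $\theta_s=2\pi s/k$; in this proof $\pi$ denotes the usual constant. The Fejér kernel

$$
F(\theta)=\sum_{|j|<M}(1-|j|/M)e^{ij\theta}
$$

is even and nonnegative, and $\sum_sF(\theta-\theta_s)=k$ for every $\theta$. Define a symmetric transition function on $\mathbf Z_k$ by

$$
v(s,u)=\Big(1-\frac1\tau\Big)1_{s=u}+\frac{F(\theta_u-\theta_s)}{k\tau}.
$$

Its eigenfunctions are $s\mapsto e^{ij\theta_s}$, for $-M<j\le M$, with eigenvalues $\lambda_j=1-|j|/D\in[0,1]$.

The set $S$ consists of $\mathbf Z_k$ and one further state $s'$ for each $s\in\mathbf Z_k$. The set $V_s$ is the segment from $v(s,\cdot)$ to $\delta_{s'}$. The set $V_{s'}$ is a single law, which moves to $s+1$ with probability $1/\tau$ and stays at $s'$ otherwise.

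The chain $b$ that always moves from $s$ to $s'$ has expected hitting times at most $k(\tau+1)\le B$. We let $\mathbf x$ be the stationary chain on $\mathbf Z_k$ with transition function $v$.

**Step 1: Moments of the frequencies.**

Integrals and $L^r$ norms on the circle refer to $d\theta/2\pi$. Set $c_j=\sum_s\nu^{\mathbf x}(s)e^{-ij\theta_s}$ and

$$
\psi(\theta)=\sum_s\nu^{\mathbf x}(s)F(\theta-\theta_s)=1+G(\theta)+\overline{G(\theta)},
\qquad G(\theta)=\sum_{0<j<M}(1-j/M)c_je^{ij\theta}.
$$

We claim that, for large $M$ and an absolute constant $C_1$,

$$
\mathbf E\|G\|_2^2\ge\frac1{48}\quad\text{and}\quad\mathbf E\|G\|_4^4\le C_1. \tag{7}
$$

For $1\le j\le M/2$,

$$
\mathbf E|c_j|^2=\frac1{N^2}\sum_{t,t'<N}\lambda_j^{|t-t'|}\ge\frac1{2N}\sum_{0\le d\le N/2}\lambda_j^d\ge\frac{1-e^{-1/2}}{2\Lambda j}\ge\frac1{6\Lambda j}.
$$

Hence $\mathbf E\|G\|_2^2\ge\ln(M/2)/(24\Lambda)$, which gives the first inequality in (7).

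For the second, note that

$$
\sum_{t<N}v^t(s,s)=\frac1k\sum_j\sum_{t<N}\lambda_j^t\le\frac{N+2D(1+\ln M)}k\le\frac{5N}k .
$$

By ordering four visits to $s$ and using the Markov property, we get

$$
\mathbf E\big[(N\nu^{\mathbf x}(s))^4\big]\le24\cdot\frac Nk\Big(\frac{5N}k\Big)^3 .
$$

Each $\psi(\theta)$ is a convex combination of the numbers $k\nu^{\mathbf x}(s)$, with deterministic weights. Thus $\mathbf E\|\psi\|_4^4\le3000$. By M. Riesz's theorem, the projection onto positive frequencies is bounded on $L^4$ (Katznelson, 2004, Chapter III). This proves (7).

**Step 2: A bounded analytic function.**

Fix a realization, and let $\delta=1/(96\sqrt2\,C_1)$ and $A=1/(2\sqrt\delta)$. We truncate $G$ while keeping it analytic, a standard device in Hardy spaces.

Write $|G|^2=\sum_jw_je^{ij\theta}$ and set $U=w_0+2\sum_{j>0}w_je^{ij\theta}$. Then $\operatorname{Re}U=|G|^2$ on the circle, and $\|U\|_2\le\sqrt2\|G\|_4^2$. As a polynomial in $e^{i\theta}$, $U$ has nonnegative real part on the closed unit disc. Therefore

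$$
\Phi=\frac G{1+\delta U}
$$

is analytic near that disc and vanishes at its center. On the circle, $|\Phi|\le|G|/(1+\delta|G|^2)\le A$.

We have $\int\Phi=\int\Phi G=0$ and $|(1+\delta U)^{-1}-1|\le\delta|U|$. Hence

$$
\int\psi\operatorname{Re}\Phi=\operatorname{Re}\int\frac{|G|^2}{1+\delta U}\ge\|G\|_2^2-\sqrt2\,\delta\|G\|_4^4 . \tag{8}
$$

**Step 3: A function whose mean cannot be controlled.**

The convolution $P=F*\Phi$ has the form $\sum_{0<j<M}p_je^{ij\theta}$, and $|P|\le A$. Set

$$
H(\theta)=\operatorname{Re}\sum_{0<j<M}\frac Dj\,p_je^{ij\theta}.
$$

Then $H'=-D\operatorname{Im}P$, so that $|H'|\le AD$. Define $f$ and $h$ on $S$ by

$$
f(s)=\operatorname{Re}P(\theta_s),\quad h(s)=H(\theta_s),\quad h(s')=h(s)-f(s),\quad f(s')=\frac{h(s')-h(s+1)}\tau .
$$

Since $|h(s+1)-h(s)|\le\pi A\tau$, we have $\|f\|_\infty\le5A$. Moreover, $\max h-\min h\le\pi AD+2A\le6AD$.

We claim that

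$$
f(a)=h(a)-wh\quad\text{for every }a\in S\text{ and every }w\in V_a. \tag{9}
$$

For $a=s$ and $w=v(s,\cdot)$, this follows from $1-\lambda_j=j/D$. For the other extreme points it is the definition of $h(s')$ or of $f(s')$. The general case follows by linearity.

By (9), every $V$-process $\mathbf z$ satisfies

$$
\sum_af(a)\mathbf E[\nu^{\mathbf z}(a)]=\frac{\mathbf E[h(\mathbf z_0)-h(\mathbf z_N)]}N\le\frac{6A}\Lambda .
$$

**Step 4: Conclusion.**

Along the fixed realization $x$, one has $\sum_af(a)\nu^x(a)=\int\psi\operatorname{Re}\Phi$. By (8) and Step 3, every $V$-process $\mathbf z$ satisfies

$$
e(\mathbf z,x)\ge\|\mathbf E[\nu^{\mathbf z}]-\nu^x\|_1\ge\frac1{5A}\Big(\|G\|_2^2-\sqrt2\,\delta\|G\|_4^4-\frac{6A}\Lambda\Big). \tag{10}
$$

The right-hand side depends only on $x$. By (7), its expectation is at least $(1/96-6A/\Lambda)/(5A)$. This exceeds a positive absolute constant when $n$ is large. ∎

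**Remark 3.4** *Every $y\in\mathcal P$ is the flow of a stationary admissible chain, whose expected frequencies are $y(\cdot)$. Thus (10) also gives $\mathbf E[\mathbf d]\ge c$. The exponent $3/2$ in Proposition 2.7 therefore cannot be replaced by any number below $1$.*

### 3.3 Proof of Theorem 3.2

We use many copies of the ladder of Example 1.1. Delays limit both the number of advances and the number of visits to the ladders.

**Step 0: Fixing parameters.**

Set $m=200K$, $\ell=\lfloor n/(5m)\rfloor$, $\tau=\lfloor B/n\rfloor$, and

$$
\rho=\Big\lfloor\max\big\{10^{-6}\ell/K,\ 10^{-3}\sqrt\ell\big\}\Big\rfloor,\qquad J=4000\rho,\qquad N=\rho m\ell\tau .
$$

If $C$ is large, then $\rho\ge700$, $\tau\ge110$, and $N$ has the required size. Also

$$
\rho\min\{K,\rho\}\le10^{-6}\ell. \tag{11}
$$

**Step 1: The problem and the sequence.**

There are $m$ ladders, each preceded by a *gate* $g$ that is not part of it. A gate and its ladder are listed in the order

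$$
g,\ u_1,u_1',\ u_2,u_2',\ \dots,\ u_\ell,u_\ell',\ d_\ell,d_\ell',\ \dots,\ d_1,d_1'.
$$

The $m$ lists are joined into one cycle of $m(4\ell+1)\le n$ states. The pair $\{u_r,d_r\}$ is *rung* $r$ of its ladder. The constraints are as follows.

- A gate moves to its successor with probability $1/(\ell\tau)$, and stays put otherwise.
- A primed state moves to its successor with probability $1/\tau$, and stays put otherwise.
- At a rung state, any mixture of two moves is allowed: *advance* to the successor, or *switch* to the other state of the rung.

The chain $b$ that always advances goes around the cycle in expected time at most $5m\ell\tau\le B$.

The process $\mathbf x$ starts at a gate and follows $b$, with one exception. On first reaching any $u_r$, it switches $2\lceil0.45\rho\tau\rceil$ times before advancing.

The duration of its first round is at most $0.9N$ plus a nonnegative variable of mean at most $7m\ell\tau=7N/\rho$. By Markov's inequality, the round is over by stage $N$ with probability at least $0.9$. In that case

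$$
\nu^x(\{u_r,d_r\})\ge\frac{0.9}{m\ell}\quad\text{for every rung.} \tag{12}
$$

Fix $x$ satisfying (12), and fix $\mathbf z\in\mathcal M_K$. We show that $\mathbf E\|\nu^{\mathbf z}-\nu^x\|_1\ge1.4$. By continuity, we may assume that all advance probabilities of $\mathbf z$ are positive.

**Step 2: Round trips are expensive.**

Fix a piece $k$. "During the piece" refers to the path $\mathbf z_{t_{k-1}},\dots,\mathbf z_{t_k}$. In a given ladder, let $\alpha_r$ and $\beta_r$ be the probabilities of advancing from $u_r$ and from $d_r$ under $p_k$. Call rung $r$ *slow* in this piece if $\alpha_r,\beta_r\le1/2$.

Starting from the bottom, cut each ladder into intervals of rungs, called *blocks*, with exactly $J$ slow rungs each. A remainder with fewer than $J$ slow rungs may be left at the top.

A block $[i,j]$ is *traversed* if, during the piece, the chain visits $u_i$, later $u_j'$, and later $d_i'$. It is *cheap* if it is traversed and fewer than $J^2/32$ advances are made from its rungs during the piece.

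**Lemma 3.5** *The probability that a block is cheap is at most half the probability that one of its rungs is visited during the piece.*

**Proof.** Consider the homogeneous chain $p_k$. Let $\sigma(s)$ be the probability, from $s$, of reaching $u_j'$ before $d_i'$. For $i\le r\le j$, let $a_r$ be the probability, from $u_r'$, of reaching $u_j'$ before rung $r$. Let $e_r$ be the probability, from $d_r'$, of reaching $d_i'$ before rung $r$. Then

$$
\sigma(u_r')=a_r+(1-a_r)\sigma(d_r),\qquad\sigma(d_r')=(1-e_r)\sigma(u_r).
$$

The one-step equations at $u_r$ and $d_r$ now give $\sigma(u_r)\ge\sigma(d_r)$, and

$$
\sigma(u_r')-\sigma(u_r)=(1-\alpha_r)a_r\big(1-\sigma(d_r)\big),\qquad
\sigma(d_r)-\sigma(d_r')=(1-\beta_r)e_r\sigma(u_r).
$$

Both differences are nonnegative. At a slow rung, their sum is at least $\frac12\min\{a_r,e_r\}$.

We have $\sigma(u_r')=\sigma(u_{r+1})$ for $r<j$, and $\sigma(d_r')=\sigma(d_{r-1})$ for $r>i$. So each difference, summed over $r$, telescopes to at most one. Therefore

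$$
\sum_{r\text{ slow}}\min\{a_r,e_r\}\le4. \tag{13}
$$

Condition on the history up to the first visit to $u_i$ during the piece, and extend the chain beyond the end of the piece using $p_k$. Call an advance from $u_r$ (resp. $d_r$) successful if the chain then reaches $u_j'$ (resp. $d_i'$) before returning to rung $r$. A traversal requires a successful advance of each kind at every rung of the block.

By the strong Markov property and a union bound, the probability of a traversal with at most $J/16$ advances from rung $r$ is at most $(J/16)\min\{a_r,e_r\}$. By (13), the expected number of slow rungs for which this event occurs is at most $J/4$. If the block is cheap, it occurs for at least $J/2$ slow rungs. Markov's inequality completes the proof. ∎

**Step 3: Few rungs are visited while they are slow.**

Let $\mathbf a$ be the total number of advances. Each advance enters a primed state, and the expected number of exits from primed states is at most $N/\tau$. Thus

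$$
\mathbf E[\mathbf a]\le N/\tau+1\le2\rho m\ell. \tag{14}
$$

Let $\mathbf R$ be the number of pairs (piece, ladder) such that the ladder is visited during the piece. For each such pair, either the piece starts in the ladder, or its gate is left during the piece. Hence

$$
\mathbf E[\mathbf R]\le\min\Big\{mK,\ K+\frac N{\ell\tau}\Big\}\le2m\min\{K,\rho\}. \tag{15}
$$

Let $\mathbf Y_1$, $\mathbf Y_2$ and $\mathbf Y_3$ count the pairs (piece, block) in which the block is respectively visited, traversed and cheap.

There are at most $2K$ pairs (piece, ladder) such that the piece starts or ends in the ladder. Each has at most $\ell/J$ blocks. For any other pair, the chain enters and leaves the ladder at the bottom, so every visited block except possibly the highest is traversed. Consequently

$$
\mathbf Y_1\le\mathbf Y_2+\mathbf R+2K\ell/J
\quad\text{and}\quad
\mathbf Y_2\le\mathbf Y_3+32\,\mathbf a/J^2 .
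$$

By Lemma 3.5, $\mathbf E[\mathbf Y_3]\le\mathbf E[\mathbf Y_1]/2$. It follows that

$$
\mathbf E[\mathbf Y_1]\le64\,\mathbf E[\mathbf a]/J^2+2\,\mathbf E[\mathbf R]+4K\ell/J.
$$

Call a rung *served* if it is visited during some piece in which it is slow. Counting blocks and remainders, at most $J\mathbf Y_1+J\mathbf R$ rungs are served. By (11), (14) and (15), the expected fraction of served rungs is at most

$$
\frac{128\rho}J+\frac{6J\min\{K,\rho\}}\ell+\frac{4K}m\le0.032+0.024+0.02<0.1. \tag{16}
$$

**Step 4: Conclusion.**

Let $\mathbf Q$ be the union of the rungs that are not served. By (12) and (16), $\mathbf E[\nu^x(\mathbf Q)]\ge0.81$.

Call a stage $t<N$ *fast* if the chain is at a rung state whose current advance probability exceeds $1/2$. The expected number of fast stages is at most $2\mathbf E[\mathbf a]$.

At a stage $t<N$ spent in $\mathbf Q$, the current rung is not slow. Such a stage is therefore fast, or is an advance, or is followed by a fast stage, or is the last transition of its piece. By (14),

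$$
\mathbf E[\nu^{\mathbf z}(\mathbf Q)]\le\frac{5\mathbf E[\mathbf a]+K}N\le\frac{11}\tau\le0.1 .
$$

Finally,

$$
\mathbf E\|\nu^{\mathbf z}-\nu^x\|_1\ge2\,\mathbf E\big[\nu^x(\mathbf Q)-\nu^{\mathbf z}(\mathbf Q)\big]\ge1.42,
$$

as required. ∎
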